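\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\Crefname{assumption}{Assumption}{Assumptions}
\newcommand{\target}{\widetilde{\mathcal T}_T}
\newcommand{\Vvan}{V_{\mathrm{vanilla}}}
\newcommand{\Vboot}{V_{\mathrm{BOOT}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Phase Transition in Diffusion Trajectory Distillation via Factorization of Merge Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Trajectory distillation turns a multi-step diffusion sampler into a one-step generator, and with finite training time the result depends on the order in which steps are merged. For Gaussian data of variance \(\lambda\), Gao and Li showed that the best order is sequential BOOT when \(\lambda\le1\) and a single one-shot merge when \(\lambda\) is large. We give a short, self-contained proof of this phase transition. Following the block that contains the noisiest step expresses the outcome of any merge plan as a product of values of one affine function. Each half of the theorem then becomes a single chain of inequalities, which covers merges of any number of blocks and also gives uniqueness. As by-products, we show that the threshold \(\lambda=1\) cannot be raised, and that for the cosine schedule with \(T\ge3\) steps the one-shot merge is optimal exactly when \(\lambda\ge1+\sec(\pi/(2T))\).
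\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}

A diffusion model produces a sample by applying a long sequence of denoising steps to Gaussian noise~\citep{ho2020,song2021}. \emph{Trajectory distillation} lowers this cost by teaching a student to perform several teacher steps at once. The steps can be merged all together~\citep{luhman2021}, in pairs~\citep{salimans2022}, or one at a time from either end of the trajectory, in the spirit of consistency models~\citep{song2023} and BOOT~\citep{gu2023}. It is natural to ask which order loses the least.

Gao and Li~\citep{gaoli2025} made this question precise for Gaussian data, where every step is linear and a student trained for finite time stops between its initialization and its target. Their main theorem is a \emph{phase transition} in the data variance \(\lambda\), stated in two halves~\citep[Theorems~5.1 and~5.2]{gaoli2025}. For large \(\lambda\), the best plan is vanilla distillation, which merges everything at once. For \(\lambda\le1\), it is sequential BOOT, which starts from the noisiest step and absorbs the others one by one. Their proof runs a separate induction in each regime to determine the best plan on every subinterval.

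In this work, we show that there is no need to solve these subproblems. We follow only the block containing the noisiest step. Each time this block grows, its value is multiplied by \(\varphi(x)\), where \(x\) is the product of the values it absorbs and \(\varphi\) is always the same affine function. About all the other merges, we need to know only the direction of their error. What remains is to decide whether \(\varphi\) should be applied to one large product or to many small ones, and a one-line identity settles this. \Cref{tab:comparison} sets the two proofs side by side.

\begin{table}[htb]
\centering
\caption{Ingredients of the original proof and of the present proof. Both begin by determining which teacher steps are larger than \(1\).}
\label{tab:comparison}
\smallskip
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.2\linewidth}p{0.39\linewidth}p{0.33\linewidth}@{}}
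\toprule
Aspect & Proof in~\citep{gaoli2025} & This paper \\
\midrule
Subintervals & Optimal plan found by induction, once per regime & One bound on the direction of the error (\Cref{lem:direction}) \\
Algebra & Four comparisons of three-step plans, and two estimates for split plans & The identity~\eqref{eq:identity} \\
Step \(T\) for large \(\lambda\) & Separate reduction and computation & A common positive factor \\
Shrinkage factors & Monotonicity in \(t\) used for \(\lambda\le1\) & Any numbers in \((0,1)\) \\
Competing plans & Compared through one-shot merges and two-block splits & All plans at once, by~\eqref{eq:factorization} \\
\bottomrule
\end{tabular}
\end{table}

We make two contributions:
\begin{itemize}
\item \textbf{A short proof of the full phase transition.} After two elementary facts about merging (\Cref{sec:foundations}), each regime takes one displayed line (\Cref{subsec:transition}). The ranges of \(\lambda\) are those of~\citep{gaoli2025}, the optimal plan is shown to be unique, and no result of that paper is assumed.
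\item \textbf{Sharpness of the thresholds.} The same tools show that sequential BOOT becomes the worst plan immediately above \(\lambda=1\), and they give the exact range in which vanilla distillation is optimal for the cosine schedule (\Cref{subsec:sharpness}). The main proof does not depend on this part.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related work}
\label{sec:related}

\paragraph{Theory of trajectory distillation}
The merging model, the surrogate target, the sequential forms of BOOT and consistency distillation, and the phase transition are all due to Gao and Li~\citep{gaoli2025}. Their paper also contains a dynamic program for mixed variances and error bounds for Gaussian mixtures, which are separate results that we do not revisit. Later theoretical work treats approximation and stability of distilled flow maps~\citep{gao2026} and memorization in consistency distillation~\citep{jiang2026}. We know of no proof of the phase transition other than the original one.

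\paragraph{Origins of the ingredients}
The thresholds in~\eqref{eq:threshold} are computed in the proof of~\citep[Theorem~5.1]{gaoli2025}. The identity~\eqref{eq:identity} is the weighted two-point case of the identity behind Chebyshev's sum inequality~\citep[pp.~43--44]{hardy1952}. Up to a factor, it also occurs in~\citep{gaoli2025} as the difference between the vanilla and BOOT outcomes on three steps. Product formulas for BOOT and for certain split plans appear there as well. Our addition is to factor an \emph{arbitrary} plan in this way and to compare each factor with the exact teacher product, after which that identity suffices for the whole theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:background}

We recall the scalar model in which the phase transition is stated. \Cref{subsec:teacher} describes the teacher, and \Cref{subsec:plans} describes merge plans and their error.

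\subsection{The Gaussian teacher}
\label{subsec:teacher}

\begin{assumption}[Data and noise schedule]
\label{as:setting}
The data are \(x_0\sim\mathcal N(0,\lambda)\) with \(\lambda\ge0\). There are \(T\ge2\) steps, with \(1=\alpha_0>\alpha_1>\dots>\alpha_T=0\) and \(\sigma_t=\sqrt{1-\alpha_t^2}\).
\end{assumption}

For \(1\le t\le T\), the noisy sample \(z_t=\alpha_tx_0+\sigma_t\varepsilon\), with independent \(\varepsilon\sim\mathcal N(0,1)\), has variance \(q_t=\alpha_t^2\lambda+\sigma_t^2>0\). The optimal denoiser is \(\hat x=\mathbb E[x_0\mid z_t]=\alpha_t\lambda z_t/q_t\). Hence the DDIM step~\citep{song2021}, \(z_t\mapsto\alpha_{t-1}\hat x+\sigma_{t-1}(z_t-\alpha_t\hat x)/\sigma_t\), is multiplication by
\begin{equation}
\label{eq:teacher}
A_t=\frac{\alpha_{t-1}\alpha_t\lambda+\sigma_{t-1}\sigma_t}{\alpha_t^2\lambda+\sigma_t^2}.
\end{equation}
Note that \(A_1\ge0\), that \(A_t>0\) for \(t\ge2\), and that \(A_T=\sigma_{T-1}<1\). For a set \(I\) of steps, we write \(P(I)=\prod_{t\in I}A_t\) for the exact teacher product.

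\subsection{Merge plans and the Wasserstein objective}
\label{subsec:plans}

A \emph{block} is an interval of \(\{1,\dots,T\}\) carrying a number, its \emph{value}. Suppose that \(r\ge2\) adjacent blocks have values \(b_1,\dots,b_r\), in order of increasing time, and that the last one ends at \(n\). To merge them, a student \(z\mapsto az\) starts from \(a=b_r\) and follows the gradient flow of the loss \(\mathbb E(az_n-b_1\cdots b_rz_n)^2=q_n(a-b_1\cdots b_r)^2\) for a fixed time \(s>0\). The flow multiplies \(a-b_1\cdots b_r\) by the \emph{shrinkage factor} \(\gamma_n=e^{-2sq_n}\in(0,1)\). The student therefore ends at
\begin{equation}
\label{eq:merge}
(1-\gamma_n)\,b_1\cdots b_r+\gamma_nb_r=b_r\,\varphi_n(b_1\cdots b_{r-1}),
\end{equation}
where \(\varphi_n(x)\coloneqq\gamma_n+(1-\gamma_n)x\). We abbreviate \(\varphi=\varphi_T\).

\begin{definition}[Merge plan and its error]
\label{def:plan}
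A \emph{merge plan} starts from the singletons \(\{t\}\) with values \(A_t\). It repeatedly replaces two or more adjacent blocks by their union, with value~\eqref{eq:merge}, until one block is left. If \(V\) is the final value, the \emph{error} of the plan is \((V-\target)^2\), where the \emph{surrogate target} is
\begin{equation}
\label{eq:target}
\target=
\begin{cases}
\prod_{t=1}^TA_t, & \lambda\le1,\\[2pt]
\prod_{t=1}^T\max(1,A_t), & \lambda>1.
\end{cases}
\end{equation}
A plan is \emph{optimal} if no plan has smaller error.
\end{definition}

This is the merging process of~\citep[Section~5]{gaoli2025}, with the target of~\citep[Definition~4.1]{gaoli2025}. All values are nonnegative, so the error is the squared \(2\)-Wasserstein distance between \(\mathcal N(0,V^2)\) and \(\mathcal N(0,\target^2)\).

\emph{Vanilla distillation} merges all \(T\) singletons at once. \emph{Sequential BOOT} merges \(\{T\}\) with \(\{T-1\}\), the result with \(\{T-2\}\), and so on. By~\eqref{eq:merge}, their final values are
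\begin{equation}
\label{eq:canonical}
\Vvan=A_T\,\varphi\Bigl(\prod_{t<T}A_t\Bigr),
\qquad
\Vboot=A_T\prod_{t<T}\varphi(A_t).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Structure of merge plans in the Gaussian regime}
\label{sec:foundations}

This section contains the two facts about merging that the proof uses. \Cref{subsec:direction} finds the direction in which merging errs, and \Cref{subsec:factorization} factors the final value of an arbitrary plan.

\subsection{The direction of the merging error}
\label{subsec:direction}

We first locate the teacher steps relative to \(1\). Subtracting the denominator of~\eqref{eq:teacher} from its numerator shows that, for \(t<T\), the difference \(A_t-1\) has the sign of \(\lambda-\tau_t\), where
\begin{equation}
\label{eq:threshold}
\tau_t\coloneqq\frac{\sigma_t(\sigma_t-\sigma_{t-1})}{\alpha_t(\alpha_{t-1}-\alpha_t)}
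=\frac{1+\alpha_{t-1}/\alpha_t}{1+\sigma_{t-1}/\sigma_t}>1.
\end{equation}
The equality uses \(\sigma_t^2-\sigma_{t-1}^2=\alpha_{t-1}^2-\alpha_t^2\). Let \(\tau_{\min}\) and \(\tau_{\max}\) be the smallest and largest of \(\tau_1,\dots,\tau_{T-1}\). Then \(A_1,\dots,A_{T-1}\) all exceed \(1\) when \(\lambda>\tau_{\max}\). They are all below \(1\) when \(\lambda<\tau_{\min}\), and in particular when \(\lambda\le1\).

Each \(\varphi_n\) is positive and increasing on \([0,\infty)\), and it moves every \(x\ne1\) strictly toward \(1\). This fixes the direction of the error in both cases.

\begin{lemma}[Merging errs in one direction]
\label{lem:direction}
If \(A_t>1\) for all \(t<T\), every block \(B\) created by a merge has value less than \(P(B)\). If \(A_t<1\) for all \(t<T\), every such block has value greater than \(P(B)\).
\end{lemma}

\begin{proof}[Proof of \Cref{lem:direction}]
Singletons carry their exact products, and we argue by induction on the merges. Let \(R\) be the last block entering the merge that creates \(B\), and let \(L=B\setminus R\). Then \(T\notin L\), and \(P(R)>0\) because \(1\notin R\). In the first case \(P(L)>1\), so
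\[
b_r\,\varphi_n(b_1\cdots b_{r-1})\le P(R)\,\varphi_n(P(L))<P(R)P(L)=P(B).
\]
In the second case \(P(L)<1\), and both inequalities are reversed.
\end{proof}

\subsection{Factorization along the noisiest step}
\label{subsec:factorization}

Fix any plan and follow the block containing \(T\). It starts with value \(A_T\), and it is the last block of every merge in which it takes part. Suppose there are \(m\) such merges. Let \(I_j\) be the set of steps it absorbs in the \(j\)th one, and let \(x_j\) be the product of the values of the absorbed blocks. By~\eqref{eq:merge}, that merge multiplies its value by \(\varphi(x_j)\). Hence
\begin{equation}
\label{eq:factorization}
V=A_T\prod_{j=1}^m\varphi(x_j),
\qquad
I_1\sqcup\dots\sqcup I_m=\{1,\dots,T-1\}.
\end{equation}
To compare such products, expand
\begin{equation}
\label{eq:identity}
\varphi(xy)-\varphi(x)\varphi(y)=\gamma_T(1-\gamma_T)(x-1)(y-1).
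\end{equation}
Applying this repeatedly, for \(u_1,\dots,u_k\) all in \([0,1]\) or all in \([1,\infty)\), gives
\begin{equation}
\label{eq:product}
\varphi(u_1)\cdots\varphi(u_k)\le\varphi(u_1\cdots u_k),
\end{equation}
and the inequality is strict if \(k\ge2\) and no \(u_i\) equals \(1\).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal merge plans in the Gaussian regime}
\label{sec:optimal}

We prove the two halves of the theorem of Gao and Li in \Cref{subsec:transition}, and examine the thresholds in \Cref{subsec:sharpness}. \Cref{as:setting} is in force throughout, and the training time \(s>0\) is arbitrary.

\subsection{The phase transition}
\label{subsec:transition}

When the variance is large, every plan falls short of the target. By~\eqref{eq:product}, it then pays to combine all the factors in~\eqref{eq:factorization} into one. The threshold \(\tau_{\max}\) below is the number \(\lambda_0^*\) by which the condition \(\lambda\gg1\) is made precise in the proof of~\citep[Theorem~5.1]{gaoli2025}.

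\begin{theorem}[High variance: vanilla distillation]
\label{thm:high}
If \(\lambda>\tau_{\max}\), vanilla distillation is the unique optimal merge plan.
\end{theorem}

\begin{proof}[Proof of \Cref{thm:high}]
Here \(A_t>1\) for all \(t<T\). \Cref{lem:direction} gives \(x_j\le P(I_j)\) for any plan, and also \(\Vvan\le\prod_{t\le T}A_t\le\target\). By~\eqref{eq:factorization} and~\eqref{eq:product},
\[
V\le A_T\prod_{j=1}^m\varphi\bigl(P(I_j)\bigr)\le A_T\,\varphi\Bigl(\prod_{t<T}A_t\Bigr)=\Vvan\le\target .
\]
So vanilla distillation is optimal. If \(V=\Vvan\), equality in the second step forces \(m=1\), and equality in the first forces every absorbed block to be a singleton. The plan is then vanilla distillation.
\end{proof}

When the variance is small, every plan overshoots the target, and it pays to split the factors as far as possible.

\begin{theorem}[Low variance: sequential BOOT]
\label{thm:low}
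If \(0\le\lambda\le1\), sequential BOOT is the unique optimal merge plan.
\end{theorem}

\begin{proof}[Proof of \Cref{thm:low}]
Here \(A_t<1\) for all \(t\). \Cref{lem:direction} gives \(x_j\ge P(I_j)\) for any plan, and also \(\Vboot\ge\prod_{t\le T}A_t=\target\). By~\eqref{eq:factorization}, and by~\eqref{eq:product} within each \(I_j\),
\[
V\ge A_T\prod_{j=1}^m\varphi\bigl(P(I_j)\bigr)\ge A_T\prod_{t<T}\varphi(A_t)=\Vboot\ge\target .
\]
So sequential BOOT is optimal. If \(V=\Vboot\), equality in the second step forces every \(I_j\) to be a singleton. The plan is then sequential BOOT.
\end{proof}

This finishes the proof of the phase transition. For data with diagonal covariance, the error is the sum of the coordinate errors. Each theorem therefore holds in any dimension when all the variances lie in its range, as observed in~\citep{gaoli2025}.

\subsection{Sharpness of the thresholds}
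\label{subsec:sharpness}

For the cosine schedule with \(T=32\), the computations in~\citep[Section~7.1]{gaoli2025} show vanilla distillation becoming optimal once \(\lambda\) passes about \(2\). The next result gives the exact point, which is \(2.0012\ldots\) in that case.

\begin{proposition}[Exact high-variance threshold for the cosine schedule]
\label{prop:cosine}
Let \(T\ge3\). For every schedule, vanilla distillation is not optimal when \(\lambda<1+1/\alpha_1\). For \(\alpha_t=\cos(\pi t/(2T))\), it is optimal if and only if \(\lambda\ge1+\sec(\pi/(2T))\).
\end{proposition}

\begin{proof}[Proof of \Cref{prop:cosine}]
\Cref{thm:low} covers \(\lambda\le1\), so let \(1<\lambda<1+1/\alpha_1=\tau_1\). The value~\eqref{eq:merge} is at most \(\prod_i\max(1,b_i)\). Thus the product of \(\max(1,b)\) over the current block values \(b\) never increases, and every plan has \(V\le\target\). Now merge \(\{1\}\) with \(\{2\}\), and then merge all blocks at once. Since \(A_1<1\), we have \(\varphi_2(A_1)>A_1\), so
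\[
\Vvan<A_T\,\varphi\bigl(\varphi_2(A_1)A_2\cdots A_{T-1}\bigr)=V\le\target .
\]
This proves the first claim.

For the cosine schedule, put \(h=\pi/(2T)\), so that \(\sigma_t=\sin(th)\) and \(\alpha_t=\sin((T-t)h)\). For \(1\le k<T\) we have \(\sin((k+1)h)\le\sin(kh)+\sin h\le2\sin(kh)\). Hence \(\alpha_{t-1}/\alpha_t\le2\) and \(\sigma_{t-1}/\sigma_t\ge1/2\) for \(2\le t<T\), and~\eqref{eq:threshold} gives \(\tau_t\le2<\tau_1\). Thus \(\tau_{\max}=\tau_1=1+\sec h\). \Cref{thm:high} gives optimality above this point. Optimality at the point itself follows because the error of each plan is continuous in \(\lambda\) on \((1,\infty)\).
\end{proof}

At the other threshold, the target~\eqref{eq:target} jumps from below all attainable values to above them, which reverses the ranking of the plans. The best plan is then \emph{sequential consistency}, which merges \(\{1\}\) with \(\{2\}\), the result with \(\{3\}\), and so on. This agrees with the partial resemblance to sequential consistency near \(\lambda=1\) reported in~\citep[Section~7.1]{gaoli2025}.

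\begin{proposition}[Reversal just above unit variance]
\label{prop:reversal}
Let \(T\ge3\) and \(1<\lambda<\tau_{\min}\). Then sequential BOOT is the unique plan of largest error, and sequential consistency is optimal.
\end{proposition}

\begin{proof}[Proof of \Cref{prop:reversal}]
All \(A_t\) are below \(1\), so \(\target=1\) and all block values lie in \([0,1]\). A larger final value is therefore better. The proof of \Cref{thm:low} used only \(A_t<1\) to show that sequential BOOT uniquely minimizes \(V\), which gives the first claim.

Sequential consistency assigns to \(\{1,\dots,n\}\) the value \(C_n\), where \(C_1=A_1\) and \(C_n=A_n\varphi_n(C_{n-1})\). We show by induction on \(n\) that if \(\{1,\dots,n\}\) is partitioned into blocks, each an initial singleton or a result of merges, then the product of their values is at most \(C_n\). The case \(n=1\) is clear. For \(n\ge2\), write the value of the last block as \(A_n\prod_{j=1}^m\varphi_n(x_j)\), as in~\eqref{eq:factorization}, with \(m=0\) allowed. Let \(x_0\) be the product of the values of the other blocks, or \(1\) if there are none. Then \(x_0\cdots x_m\) is a product of block values over a partition of \(\{1,\dots,n-1\}\). Using \(x_0\le\varphi_n(x_0)\), and~\eqref{eq:product} with \(\varphi_n\) in place of \(\varphi\), we get
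\[
x_0A_n\prod_{j=1}^m\varphi_n(x_j)\le A_n\varphi_n(x_0\cdots x_m)\le A_n\varphi_n(C_{n-1})=C_n .
\]
Taking \(n=T\) and a single block gives \(V\le C_T\) for every plan.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We gave a short proof of the phase transition of Gao and Li. Every merge plan partitions the first \(T-1\) steps according to when they join the noisiest step. Vanilla distillation realizes the coarsest partition and sequential BOOT the finest. One product inequality shows that these two partitions are extremal, and the variance decides which extreme is nearer the target.

The argument needs \(A_1,\dots,A_{T-1}\) to lie on the same side of \(1\). For \(\tau_{\min}<\lambda<\tau_{\max}\) they do not, and the right side of~\eqref{eq:identity} can take either sign. An explicit description of the optimal plans in that range is a natural next question.

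%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
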